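\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist{noitemsep}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The shape of the optimal solution set in interval linear programming: contractibility, holes and a classification of homotopy types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to homotopy equivalence, which spaces occur as the set of weakly optimal solutions of a well-posed interval linear program with $k$ equality constraints. They are exactly the connected finite simplicial complexes that are unions of $2^k$ contractible subcomplexes. Thus the optimal set is contractible if all constraints are inequalities, one equation produces exactly the suspensions, and two equations produce every finitely presented fundamental group. Each further equation produces new homotopy types. For programs with a real constraint matrix no well-posedness is needed: the optimal set is always empty or contractible.
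\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is devoted to the following question:

``\emph{What shapes can the set of all weakly optimal solutions of an interval linear program have?}''

Rada, Hlad\'ik and Garajov\'a \cite{RHG} showed that a single point can be tested for membership in this set by solving $2^k$ linear systems, where $k$ counts the equations of the program. It turns out that the same number $2^k$ describes exactly which global topologies are possible. For well-posed programs, we set out
\begin{itemize}
\item to prove that the optimal set is contractible if there are no equations,
\item to prove that with $k$ equations it is homotopy equivalent to a union of $2^k$ contractible pieces,
\item to construct a program with $k$ equations for every such connected union,
\item to deduce that, in general, neither the number of equations nor the number of pieces in the orthant decomposition can be reduced.
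\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:notation} contains the definitions and the main theorem. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:examples} illustrates the role of equations and of our assumptions. Section~\ref{sec:aux} collects tools from linear programming and topology.

The two directions of the main theorem are proved in Section~\ref{sec:realization} (the construction) and Section~\ref{sec:restriction} (the restrictions). Section~\ref{sec:consequences} draws the consequences.

\subsection{Notation, interval linear programming and the main result}\label{sec:notation}

Bold symbols stand for interval matrices and vectors, that is, for sets of the form $\bm A=\{A:\underline A\le A\le\overline A\}$. An entry is \emph{real} if its two bounds coincide. We write $A_i$ for the $i$th row of $A$, $e$ for the all-ones vector and $\supp z$ for $\{j:z_j\ne0\}$. Norms are Euclidean.

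A simplicial complex $K$ with vertex set $V$ is identified with the set
\[
\{z\in\R^V:\ z\ge0,\ e\T z=1,\ \supp z\text{ is a face of }K\}.
\]
Contractible spaces are nonempty. Deformation retractions keep the subspace fixed at all times.

\begin{definition}[Interval linear programming]\label{def:ilp}\hfill
\begin{enumerate}[label=\alph*),topsep=0pt]
\item An \emph{interval linear program} (ILP) with data $D=\bm A\times\bm a\times\bm B\times\bm b\times\bm c$ is the family of linear programs
\begin{equation}\label{eq:lp}
\min\ c\T x\quad\text{s.t.}\quad Ax=a,\quad Bx\ge b
\end{equation}
indexed by the \emph{scenarios} $s=(A,a,B,b,c)\in D$. Sign restrictions on $x\in\R^n$ are included among the inequalities.
\item A point is \emph{weakly optimal} if it is optimal for some scenario. The set $\Sol=\Sol(D)$ of all such points is the \emph{optimal set}.
\item The $i$th equation is \emph{uncertain} if some entry of $\bm A_i$ is not real.
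\end{enumerate}
\end{definition}

The dual of \eqref{eq:lp} maximizes $a\T u+b\T v$ subject to $A\T u+B\T v=c$, $v\ge0$. An \emph{optimal pair} $(x,y)$ of a scenario consists of a primal optimal solution $x$ and a dual optimal solution $y=(u,v)$. A scenario is \emph{solvable} if it has an optimal pair.

\begin{definition}[Well-posed and tame programs]\label{def:tame}\hfill
\begin{enumerate}[label=\alph*),topsep=0pt]
\item An ILP is \emph{well-posed} if, for every scenario, the set of optimal pairs is nonempty and bounded.
\item An ILP is \emph{tame} if its solvable scenarios form a nonempty convex set, and there is a number $\rho_0$ such that each of them has an optimal pair of norm at most $\rho_0$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:robinson}
By a theorem of Robinson \cite{Rob}, a linear program has a nonempty bounded set of optimal pairs if and only if all programs with sufficiently close data are solvable. An ILP is therefore well-posed exactly when all scenarios are solvable and this remains true after a slight widening of all the data. This should not be confused with basis stability, since the optimal basis may change from one scenario to another.

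Tameness is a weaker condition. By Lemma~\ref{lem:tame} below, it holds for every well-posed ILP, and also for every ILP with real matrices $\bm A,\bm B$ and $\Sol\neq\emptyset$.
\end{remark}

We can now state the main result.

\begin{theorem}[Classification]\label{thm:main}
For a topological space $X$ and an integer $k\ge0$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt]
\item $X$ is homotopy equivalent to the optimal set of a well-posed ILP with exactly $k$ equations.
\item $X$ is homotopy equivalent to the optimal set of a tame ILP with at most $k$ uncertain equations.
\item $X$ is homotopy equivalent to a connected finite simplicial complex that is a union of $2^k$ contractible subcomplexes, not necessarily distinct.
\end{enumerate}
\end{theorem}

The least number of contractible subcomplexes that cover some complex of a given homotopy type is a classical invariant. It is the \emph{strong Lusternik--Schnirelmann category} of Ganea \cite{Gan}; see also \cite{CLOT}. Here it is taken over finite complexes and counted so that a point has category one. In these terms, $k$ equations produce exactly the connected homotopy types of strong category at most $2^k$.

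\subsection{Related work}\label{sec:related}

Describing the optimal set is one of the central tasks of interval linear programming; see the survey \cite{Hla}. The closest earlier work is that of Garajov\'a and Hlad\'ik \cite{GH}. They gave sufficient conditions for $\Sol$ to be closed, bounded, connected or convex, and an exact description of $\Sol$ for real constraint matrices. We are not aware of earlier results on the topology of $\Sol$ that lie between connectedness and convexity. Continuity properties of optimal solutions under one-parameter perturbations were recently studied in \cite{IDML}.

When only the objective varies, $\Sol$ is closely related to the efficient set of a multiobjective program. Contractibility theorems for efficient sets go back to Peleg \cite{Pel}; see also \cite{Luc}. They concern a fixed feasible set, whereas here the constraints vary too.

It is known that splitting an interval equation into two inequalities may change $\Sol$ \cite{GHR}. Corollary~\ref{cor:optimal} gives an obstruction that applies to every reformulation within the tame class.

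The convexity property in Lemma~\ref{lem:convex} is the linearization of \cite{RHG}, which in turn builds on disjunctive programming \cite{Bal}. Our topological tools are Smale's mapping theorem \cite{Sma} and the standard space associated with a covering \cite[Section~4.G]{Hat}. The idea of bounding the category by lifting pieces of a space to a contractible space is classical \cite{Sch,CLOT}.

\subsection{Examples: a hole, and the role of the assumptions}\label{sec:examples}

One equation in two variables is enough to create a hole.

\begin{example}\label{ex:triangle}
Consider the well-posed program
\[
\min\ [-1,1]\,x_1-x_2\quad\text{s.t.}\quad x_1+[-1,1]\,x_2=0,\quad 0\le x_2\le1 .
\]
Let $\gamma$ be the cost of $x_1$ and $\alpha$ the uncertain coefficient of the equation. On the feasible segment, the objective equals $-(1+\alpha\gamma)x_2$. If $\alpha\gamma>-1$, the only optimum is $(-\alpha,1)$. If $\alpha\gamma=-1$, then $\alpha=\pm1$ and the whole segment is optimal. Hence $\Sol$ is the boundary of the triangle with vertices $(0,0)$, $(-1,1)$, $(1,1)$.
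\end{example}

Without any assumption, the number of equations imposes no restriction.

\begin{example}\label{ex:wild}
Let $K$ be any finite simplicial complex with vertex set $V$. Maximize $r$ subject to $r\ge0$, $z\ge0$, $e\T z=1$ and
\[
t_F=r+\sum_{j\in V\setminus F}z_j,\qquad [0,1]\,t_F\le0\qquad\text{for all faces $F$ of $K$}.
\]
No equation is uncertain. The scenario in which all interval coefficients vanish is unbounded. In any other scenario, $r=0$ and $z$ ranges over the intersection of the faces whose coefficient is positive. Thus $\Sol$ is an affine copy of $K$.

Neither half of tameness suffices alone. All scenarios of the program $\max x$ s.t.\ $[0,1]\,x\le0$, $0\le x\le1$ are solvable, but $\Sol=\{0,1\}$. The program $\min 0$ s.t.\ $[-1,1]\,x\ge1$, $-1\le x\le 1$ has only two solvable scenarios, so $\rho_0$ exists, but $\Sol=\{-1,1\}$.
\end{example}

\section{Auxiliary results -- duality and contractible fibres}\label{sec:aux}

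By strong duality, $(x,y)$ with $y=(u,v)$ is an optimal pair of a scenario $s$ if and only if
\begin{subequations}\label{eq:kkt}
\begin{gather}
Ax=a,\qquad Bx\ge b,\label{eq:kkt:primal}\\
A\T u+B\T v=c,\qquad v\ge0,\label{eq:kkt:dual}\\
v_i(B_ix-b_i)=0\quad\text{for all }i.\label{eq:kkt:compl}
\end{gather}
\end{subequations}
Given \eqref{eq:kkt:primal} and \eqref{eq:kkt:dual}, condition \eqref{eq:kkt:compl} is equivalent to $c\T x=a\T u+b\T v$. Let $Z$ be the set of all solutions $(s,x,y)$ of \eqref{eq:kkt} with $s\in D$. It is closed and semialgebraic. Its projection $\Sol$ is semialgebraic as well.

\begin{lemma}[Sufficient conditions for tameness]\label{lem:tame}\hfill
\begin{enumerate}[label=\textup{\alph*)},topsep=0pt]
\item If an ILP is well-posed, then $Z$ is compact and the ILP is tame.
\item If $\bm A$ and $\bm B$ are real and $\Sol\ne\emptyset$, then the ILP is tame.
\end{enumerate}
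\end{lemma}

\begin{proof}
a) It suffices to show that $Z$ is bounded. Suppose that $Z$ contains a sequence $(s^\nu,x^\nu,y^\nu)$ with $\|(x^\nu,y^\nu)\|\to\infty$. We may assume that $s^\nu\to s\in D$ and that the normalized vectors $(x^\nu,y^\nu)$ converge to some $(d,u,v)\ne0$. For the data of $s$ we obtain
\[
Ad=0,\quad Bd\ge0,\quad A\T u+B\T v=0,\quad v\ge0,\quad c\T d=a\T u+b\T v .
\]
Let $(x^*,u^*,v^*)$ be an optimal pair of $s$. Then
\[
c\T d=(v^*)\T Bd\ge0,\qquad a\T u+b\T v\le (x^*)\T(A\T u+B\T v)=0,
\]
so both quantities vanish. Consequently, the whole ray from $(x^*,u^*,v^*)$ in direction $(d,u,v)$ consists of optimal pairs of $s$. This contradicts well-posedness.

b) A scenario is solvable if and only if \eqref{eq:kkt:primal} and \eqref{eq:kkt:dual} are feasible. These conditions are jointly linear in $(a,b,c,x,y)$, so the solvable scenarios form a convex set.

Choosing a vanishing factor in each condition \eqref{eq:kkt:compl} splits \eqref{eq:kkt} into finitely many linear systems in $(x,y)$. Each has a fixed matrix and a right-hand side from a bounded set. By Hoffman's bound \cite{Hof}, a feasible linear system has a solution of norm at most a constant times the norm of the right-hand side, where the constant depends only on the matrix. This gives $\rho_0$.
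\end{proof}

The next lemma is the usual exact penalty argument.

\begin{lemma}[Removing real equations]\label{lem:penalty}
Suppose that some equations $Ex=d$ of a well-posed ILP have real coefficients and real right-hand sides. Replace them by $Ex\ge d$ and add $Ce\T Ex$ to the objective. For all sufficiently large $C$, the new ILP is well-posed and has the same optimal set.
\end{lemma}

\begin{proof}
Let $u'$ denote the multipliers of $Ex=d$. As $Z$ is compact, we can take $C$ so large that $u'>-Ce$ holds throughout $Z$.

Fix a scenario, and write the multipliers of $Ex\ge d$ as $u'+Ce$. The new dual is then the old dual with the extra constraint $u'\ge-Ce$ and with a constant added to its objective. Its optimal set is thus a translate of the old one, and the multipliers of $Ex\ge d$ are positive on it. By complementarity, every optimal solution of the new primal satisfies $Ex=d$. On this affine subspace the two objectives differ by a constant, so the optimal solutions coincide.
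\end{proof}

We use three standard facts from topology.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{t:tri} A compact semialgebraic set has a finite triangulation in which finitely many prescribed compact semialgebraic subsets are subcomplexes. For rational data it can be computed \cite[Chapter~5]{BPR}.
\item\label{t:ball} A closed semialgebraic set deformation retracts onto its intersection with any sufficiently large closed ball centered at the origin \cite[Chapter~5]{BPR}.
\item\label{t:sdr} If an inclusion $Q\subseteq P$ of compact semialgebraic sets is a homotopy equivalence, then $P$ deformation retracts onto $Q$. This follows from \ref{t:tri} and \cite[Corollary~0.20]{Hat}.
\end{enumerate}

\begin{lemma}[Contractible fibres, Smale \cite{Sma}]\label{lem:fibre}
Let $f\colon P\to Q$ be a continuous semialgebraic surjection between compact semialgebraic sets. If all fibres of $f$ are contractible, in particular if they are convex, then $f$ is a homotopy equivalence.
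\end{lemma}

\begin{proof}
Smale's theorem implies that a surjection between connected compact polyhedra, whose fibres are contractible and locally contractible, induces isomorphisms of all homotopy groups. By \ref{t:tri}, the sets $P$, $Q$ and all fibres of $f$ are compact polyhedra. A closed surjection with connected fibres induces a bijection between the components. It remains to apply the theorems of Smale and Whitehead \cite[Theorem~4.5]{Hat} to each component.
\end{proof}

\section{Realization proof}\label{sec:realization}

Here we prove the implication (iii)$\Rightarrow$(i) of Theorem~\ref{thm:main}. From now on, $\Sigma=\{-1,1\}^k$.

\begin{theorem}\label{thm:realization}
Let $K$ be a connected finite simplicial complex that is the union of contractible subcomplexes $K_\sigma$, $\sigma\in\Sigma$. Then $K$ is homotopy equivalent to the optimal set of a well-posed ILP with integer bounds and exactly $k$ equations. Each equation contains a single interval coefficient, and all other intervals are in the objective.
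\end{theorem}

The idea comes from Example~\ref{ex:triangle}. There, a point with $x_2>0$ reveals the coefficient $\alpha$, while the origin does not, and so two distant scenarios are glued together at the origin. We will arrange that $2^k$ distant groups of scenarios produce the pieces $K_\sigma$, and that these pieces are glued in the same way.

\begin{proof}
For $k=0$, the program $\min x$ s.t.\ $x\ge0$ will do. Let $k\ge1$.

Let $V$ be the vertex set of $K$ and fix $p\in V$. A shortest edge path from $p$ to $K_\sigma$ meets $K_\sigma$ only in its last vertex, so adding it to $K_\sigma$ preserves contractibility. We may therefore assume that every $K_\sigma$ contains $p$.

\medskip\noindent\emph{Step 1: the program.}
Below, $(\sigma,F)$ ranges over all pairs of a sign vector $\sigma\in\Sigma$ and a nonempty face $F$ of $K_\sigma$. Let $J$ be the disjoint union of $V$, $\Sigma$ and $\{0\}$. Put $\omega_p=4k+2$, and $\omega_j=1$ for $j\in V\setminus\{p\}$. The variables are $x=(z,h,w,t)$, with $z\in\R^J$, $h\in\R$, $w\in\R^k$ and one variable $t_{\sigma F}$ for each pair. The constraints are
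\begin{subequations}\label{eq:prog}
\begin{gather}
w_i+\alpha_ih=\sum_{\sigma\in\Sigma}\sigma_iz_\sigma,\qquad i=1,\dots,k,\label{eq:prog:unc}\\
h=z_0+\sum_{\sigma\in\Sigma}z_\sigma,\qquad
t_{\sigma F}=z_\sigma+\sum_{j\in V\setminus F}\omega_jz_j,\qquad e\T z=1,\label{eq:prog:real}\\
z\ge0 .
\end{gather}
\end{subequations}
We maximize (that is, minimize the negative of)
\begin{equation}\label{eq:objective}
kh+(1-k)\sum_{\sigma\in\Sigma}z_\sigma+\gamma\T w+(2k+1)\mu z_p-\sum_{(\sigma,F)}\lambda_{\sigma F}\,t_{\sigma F}.
\end{equation}
The parameters range over $\alpha,\gamma\in[-1,1]^k$ and $\lambda_{\sigma F},\mu\in[0,1]$. Each of them occurs in exactly one coefficient, so this is an ILP. We identify its scenarios with the vectors $s=(\alpha,\gamma,\lambda,\mu)$.

In each scenario, $h$, $w$ and $t$ are linear functions of $z$, and the feasible set is a simplex. The equations are linearly independent, and some feasible point has $z>0$. Hence the primal and the dual optimal set are both nonempty and bounded, and the ILP is well-posed. By Lemma~\ref{lem:penalty}, the real equations \eqref{eq:prog:real} can be turned into inequalities, which leaves only the $k$ equations \eqref{eq:prog:unc}. It remains to prove that the optimal set $\Sol$ of \eqref{eq:prog}--\eqref{eq:objective} is homotopy equivalent to $K$.

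\medskip\noindent\emph{Step 2: optimality conditions.}
Put
\[
\beta=k-\gamma\T\alpha,\qquad L_j=\sum_{(\sigma,F):\ j\notin F}\lambda_{\sigma F}\quad(j\in V).
\]
Note that $0\le\beta\le2k$, and that $\beta=0$ if and only if $\alpha=\gamma\in\Sigma$. After eliminating $h$, $w$ and $t$, the objective \eqref{eq:objective} becomes $\sum_{j\in J}g_jz_j$, where
\begin{align*}
g_0&=\beta,&
g_\sigma&=\beta+\sigma\T\gamma-k+1-\sum_F\lambda_{\sigma F}\quad(\sigma\in\Sigma),\\
g_p&=(2k+1)(\mu-2L_p),&
g_j&=-L_j\quad(j\in V\setminus\{p\}).
\end{align*}
A feasible point is optimal if and only if $g_j\ge g_i$ for all $j\in\supp z$ and $i\in J$. Feasibility depends only on $\alpha$, and for fixed $\alpha$ the numbers $g_j$ are affine in the other parameters. Therefore:
\begin{equation}\label{eq:convexwitness}
\text{for fixed $x$ and $\alpha$, the scenarios for which $x$ is optimal form a convex set.}
\end{equation}
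If $h=0$, then $\supp z\subseteq V$ and $w=0$. In that case $x$ is determined by $z$ and is feasible in every scenario. We identify such a point $x$ with $z\in\R^V$, and write $z=p$ if $z_p=1$.

\medskip\noindent\emph{Step 3: optimal points with $h=0$.}
We claim the following.
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item Every $z\in K_\sigma$ is optimal for some scenario with $\alpha=\sigma$.
\item If a point $z\ne p$ with $h=0$ is optimal for $s$, then $\alpha\in\Sigma$ and $z\in K_\alpha$.
\item The set $W$ of scenarios for which $p$ is optimal is contractible.
\end{enumerate}

For (a), take $\alpha=\gamma=\sigma$ and $\mu=0$. Let $\lambda_{\sigma F}=1$ for $F=\supp z$, and let all other entries of $\lambda$ be zero. Then $g_j=0$ for $j\in\supp z$ and $g_j\le0$ for the other $j\in V$. Moreover, $g_0=g_\sigma=0$ and $g_\tau\le-1$ for $\tau\in\Sigma\setminus\{\sigma\}$. So $z$ is optimal.

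For (b), let $j\in\supp z\setminus\{p\}$. Then $0\ge g_j\ge g_0=\beta\ge0$. Hence the largest of the numbers $g_i$ is zero, and $\alpha=\gamma=\sigma$ for some $\sigma\in\Sigma$. The inequality $g_\sigma\le0$ now reads $\sum_F\lambda_{\sigma F}\ge1$. In particular, the family $\mathcal F$ of faces $F$ of $K_\sigma$ with $\lambda_{\sigma F}>0$ is nonempty.

Every $j\in\supp z\setminus\{p\}$ has $L_j=0$, so it belongs to all members of $\mathcal F$. If $p\in\supp z$, then $g_p=0$. This gives $L_p\le\frac12<\sum_F\lambda_{\sigma F}$, so $p$ belongs to some member of $\mathcal F$. In both cases $\supp z$ is contained in a face of $K_\sigma$, which proves (b).

For (c), let $W_0$ be the face of the box $D$ on which $\mu=1$ and $\lambda_{\sigma F}=0$ whenever $p\notin F$. On $W_0$ we have $g_p=2k+1$, while no $g_j$ ever exceeds $2k+1$. So $W_0\subseteq W$. Starting from $s\in W$, move $\mu$ linearly to $1$ and each $\lambda_{\sigma F}$ with $p\notin F$ linearly to $0$. When $L_p$ has decreased by $\delta$, the number $g_p$ has increased by at least $(4k+2)\delta$, and every other $g_j$ has increased by at most $\delta$. The motion therefore stays in $W$. It is a deformation retraction of $W$ onto the convex set $W_0$.

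\medskip\noindent\emph{Step 4: two contractible sets.}
Let
\[
G=\{(s,x):\ x\text{ is optimal for }s\},\qquad G_0=\{(s,x)\in G:\ h=0\}.
\]
These sets are semialgebraic, and compact by Lemma~\ref{lem:tame}. The projection of $G$ onto $D$ has convex fibres, so $G$ is contractible by Lemma~\ref{lem:fibre}.

By (a) and (b), the map $(s,z)\mapsto((1-z_p)\alpha,\,z)$ takes $G_0$ onto
\[
\bigcup_{\sigma\in\Sigma}\bigl\{((1-z_p)\sigma,\,z):\ z\in K_\sigma\bigr\}.
\]
This set consists of copies of the contractible complexes $K_\sigma$, any two of which meet exactly in the vertex $(0,p)$. It is thus contractible. The fibre over $(0,p)$ is contractible by (c), and all other fibres are convex by \eqref{eq:convexwitness}. By Lemma~\ref{lem:fibre}, $G_0$ is contractible. By \ref{t:sdr}, $G$ deformation retracts onto $G_0$.

\medskip\noindent\emph{Step 5: gluing.}
Define $q(s,x)=(hs,x)$, where $h$ is the coordinate of $x$, and put $Y=q(G)$. The map $q$ identifies two distinct points of $G$ only if both lie in $G_0$. By compactness, $q\times\mathrm{id}\colon G\times[0,1]\to Y\times[0,1]$ is a quotient map. The deformation retraction from Step~4 fixes $G_0$, so it descends to a deformation retraction of $Y$ onto $q(G_0)$. By (a) and (b), $q(G_0)=\{0\}\times K$.

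Finally, consider the projection of $Y$ onto $\Sol$. Over a point with $h=0$, the fibre is a single point. If $h>0$, then $x$ determines $\alpha$ through \eqref{eq:prog:unc}, and the fibre is convex by \eqref{eq:convexwitness}. By Lemma~\ref{lem:fibre}, $\Sol$ is homotopy equivalent to $Y$, and hence to $K$.
\end{proof}

\begin{remark}[The holes survive widening]
The construction uses the exact equality $\beta=0$, but its outcome is not fragile. Let $D$ be well-posed, and let $D_\varepsilon$ arise by widening every entry, real or not, by $\varepsilon$. Then $\Sol(D_\varepsilon)$ is homotopy equivalent to $\Sol(D)$ for all small $\varepsilon>0$.

Indeed, some $D_{\varepsilon_0}$ with $\varepsilon_0>0$ is well-posed by Remark~\ref{rem:robinson}. For $\varepsilon\le\varepsilon_0$, the semialgebraic set $P_\varepsilon=\{(x,\eta):0\le\eta\le\varepsilon,\ x\in\Sol(D_\eta)\}$ is compact by Lemma~\ref{lem:tame}. It projects onto $\Sol(D_\varepsilon)$ with intervals as fibres, so Lemma~\ref{lem:fibre} applies. Moreover, $P_{\varepsilon_0}$ can be triangulated so that the function $\eta$ is affine on simplices \cite{Shi}. If $\varepsilon$ is smaller than all positive values of $\eta$ at the vertices, then $P_\varepsilon$ deformation retracts onto $P_0=\Sol(D)\times\{0\}$.
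\end{remark}

\section{Restrictions on the optimal set}\label{sec:restriction}

We turn to the implication (ii)$\Rightarrow$(iii). Throughout this section, the ILP is tame and its uncertain equations are the first $k$ ones. After two common lemmas, we treat the case $k=0$ and then the general case.

For $\rho\ge\rho_0$, define
\begin{align*}
M&=\{(x,y):\ \|x\|\le\rho,\ \|y\|\le\rho,\ (s,x,y)\in Z\text{ for some }s\},\\
M_\sigma&=\{(x,u,v)\in M:\ \sigma_iu_i\ge0\text{ for }i=1,\dots,k\},\qquad\sigma\in\Sigma.
\end{align*}
These sets are compact and semialgebraic, and the sets $M_\sigma$ cover $M$. Let $\pi(x,y)=x$.

\begin{lemma}\label{lem:M}
The set $M$ is contractible. If $\rho$ is large enough, then $\Sol$ deformation retracts onto $\pi(M)$.
\end{lemma}

\begin{proof}
Let $Z_\rho$ be the compact part of $Z$ on which $\|x\|\le\rho$ and $\|y\|\le\rho$. It projects onto the convex set of solvable scenarios, and the fibres are convex because the optimal pairs of one scenario form a convex set. It also projects onto $M$, and these fibres are convex because \eqref{eq:kkt} is linear in $s$ for fixed $(x,y)$. Two applications of Lemma~\ref{lem:fibre} show that $M$ is contractible.

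Every solvable scenario has a dual optimal solution of norm at most $\rho$, and this solution forms an optimal pair with every primal optimal solution. Hence $\pi(M)=\{x\in\Sol:\|x\|\le\rho\}$. Since this set is compact for all $\rho\ge\rho_0$, the set $\Sol$ is closed. Now apply \ref{t:ball}.
\end{proof}

We fix such a large $\rho$. The following lemma expresses the linearization of \cite{RHG} as a convexity statement. We include a proof, which also shows that equations with a real left-hand side need no sign restriction.

\begin{lemma}[Convexity within an orthant]\label{lem:convex}
For every $x$ and every $\sigma\in\Sigma$, the set $\{y:(x,y)\in M_\sigma\}$ is convex.
\end{lemma}

\begin{proof}
Let $y'$ and $y''$ belong to this set, with scenarios $s'$ and $s''$. Let $\theta',\theta''>0$ sum to one, and put $y=\theta'y'+\theta''y''$ and $c=\theta'c'+\theta''c''$. We choose the remaining data row by row.
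\begin{itemize}[topsep=2pt]
\item For an uncertain equation with $u_i\ne0$, let
\[
(A_i,a_i)=\frac{\theta'u'_i}{u_i}(A'_i,a'_i)+\frac{\theta''u''_i}{u_i}(A''_i,a''_i).
\]
This is a convex combination, because $u_i'u_i''\ge0$. If $u_i=0$, then $u'_i=u''_i=0$, and we take $(A_i,a_i)=(A'_i,a'_i)$.
\item For an inequality, define $(B_i,b_i)$ in the same way from $v'_i,v''_i\ge0$.
\item For any other equation, $A'_i=A''_i$ and hence $a'_i=a''_i$. We keep this row.
\end{itemize}
The resulting scenario lies in $D$ and satisfies \eqref{eq:kkt:primal}. In all cases,
\begin{align*}
u_iA_i&=\theta'u'_iA'_i+\theta''u''_iA''_i,\\
v_i(B_i,b_i)&=\theta'v'_i(B'_i,b'_i)+\theta''v''_i(B''_i,b''_i).
\end{align*}
This yields \eqref{eq:kkt:dual} and \eqref{eq:kkt:compl}. The sign and norm restrictions on $y$ are convex, so they hold as well.
\end{proof}

\subsection{The simple case: no uncertain equations}

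\begin{theorem}\label{thm:contractible}
The optimal set of a tame ILP without uncertain equations is contractible.
\end{theorem}

\begin{proof}
For $k=0$ there is a single set $M_\sigma$, namely $M$. By Lemmas~\ref{lem:convex} and~\ref{lem:fibre}, the map $\pi\colon M\to\pi(M)$ is a homotopy equivalence. The claim follows from Lemma~\ref{lem:M}.
\end{proof}

Together with Lemma~\ref{lem:tame}, this gives the following.

\begin{corollary}\label{cor:contractible}
The optimal set of a well-posed ILP with only inequality constraints is contractible. If intervals occur only in the objective and in the right-hand sides, then the optimal set of any ILP is empty or contractible.
\end{corollary}

\begin{remark}[Inner approximations]
For these programs, a full-dimensional box lies in $\Sol$ as soon as its boundary does. Suppose that an interior point $o$ of the box were not in $\Sol$. The inclusion of the boundary into $\R^n\setminus\{o\}$ is not null-homotopic, yet it would factor through the contractible set $\Sol$.
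\end{remark}

\subsection{The general case: uncertain equations are allowed}

For $k>0$, a point $x$ may have multipliers in two orthants without having any in their intersection. This happens at the origin in Example~\ref{ex:triangle}. We keep track of it by comparing two spaces. One records the orthants that contain some multiplier of $x$. The other records the orthants that contain a common multiplier of $x$.

\begin{theorem}\label{thm:restriction}
The optimal set of a tame ILP with $k$ uncertain equations is homotopy equivalent to a connected finite simplicial complex that is a union of $2^k$ contractible subcomplexes.
\end{theorem}

\begin{proof}
Let $\Delta\subseteq\R^\Sigma$ be the standard simplex, with vertices $\delta_\sigma$. For a nonempty set $I\subseteq\Sigma$, let $\Delta_I$ be the face spanned by $\delta_\sigma$, $\sigma\in I$. With unions taken over all such $I$, define
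\begin{gather*}
P=\bigcup_I\Bigl(\bigcap_{\sigma\in I}\pi(M_\sigma)\Bigr)\times\Delta_I,\qquad
Q=\bigcup_I\pi\Bigl(\bigcap_{\sigma\in I}M_\sigma\Bigr)\times\Delta_I,\\
\widetilde M=\bigcup_I\Bigl(\bigcap_{\sigma\in I}M_\sigma\Bigr)\times\Delta_I .
\end{gather*}
These sets are compact and semialgebraic, and $Q\subseteq P$.

The projections $P\to\pi(M)$ and $\widetilde M\to M$ are surjective, and their fibres are faces of $\Delta$. By Lemmas~\ref{lem:fibre} and~\ref{lem:M}, the set $P$ is homotopy equivalent to $\Sol$, and $\widetilde M$ is contractible.

The map $(x,y,\xi)\mapsto(x,\xi)$ takes $\widetilde M$ onto $Q$. Its fibre over $(x,\xi)$ is
\[
\bigcap_{\sigma\in\supp\xi}\{y:(x,y)\in M_\sigma\},
\]
which is convex by Lemma~\ref{lem:convex}. Hence $Q$ is contractible too.

Now put $U_\sigma=\{(x,\xi)\in P:\xi_\sigma\ge2^{-k}\}$. These sets cover $P$. We show that each $Q\cup U_\sigma$ is contractible; this is clear if $U_\sigma$ is empty. Otherwise consider the homotopy
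\[
(x,\xi)\mapsto\bigl(x,\,(1-\theta)\xi+\theta\delta_\sigma\bigr),\qquad0\le\theta\le1 .
\]
On $U_\sigma$ it neither enlarges $\supp\xi$ nor decreases $\xi_\sigma$. It therefore preserves both $U_\sigma$ and $U_\sigma\cap Q$, and it deformation retracts each of them onto the same set $\pi(M_\sigma)\times\{\delta_\sigma\}$. Thus the inclusion $U_\sigma\cap Q\subseteq U_\sigma$ is a homotopy equivalence. By \ref{t:sdr}, $U_\sigma$ deformation retracts onto $U_\sigma\cap Q$. Extending this deformation by the identity on $Q$, we see that $Q\cup U_\sigma$ deformation retracts onto the contractible set $Q$.

So $P$ is the union of the $2^k$ contractible sets $Q\cup U_\sigma$. It is connected, because they all contain $Q$. By \ref{t:tri}, they are subcomplexes of a finite triangulation of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:tame} gives (i)$\Rightarrow$(ii). Theorem~\ref{thm:restriction} gives (ii)$\Rightarrow$(iii), where subcomplexes are repeated if fewer than $k$ equations are uncertain. Theorem~\ref{thm:realization} gives (iii)$\Rightarrow$(i).
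\end{proof}

\section{Consequences of the classification}\label{sec:consequences}

We first identify the homotopy types available with one equation.

\begin{corollary}\label{cor:suspension}
Up to homotopy equivalence, the optimal sets of well-posed ILPs with one equation are exactly the suspensions of nonempty finite complexes. In particular, their fundamental groups are free.
\end{corollary}

\begin{proof}
A suspension is a union of two cones. Conversely, a connected union of two contractible complexes is homotopy equivalent to the suspension of their intersection.
\end{proof}

The next statement uses the two classical estimates of the category, by the dimension and by cup products \cite{CLOT}. We recall both arguments, since we need them again below.

\begin{corollary}\label{cor:dimension}
Every connected finite complex of dimension $d$ is homotopy equivalent to the optimal set of a well-posed ILP with $\lceil\log_2(d+1)\rceil$ equations. For the $d$-dimensional torus, no tame ILP with fewer uncertain equations suffices.
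\end{corollary}

\begin{proof}
Pass to the second barycentric subdivision. For $i=0,\dots,d$, let $K_i$ be the union of the closed stars of the barycenters of the original $i$-dimensional faces. These stars are contractible, and they are pairwise disjoint for fixed $i$. Together, $K_0,\dots,K_d$ cover the complex. As long as $K_i$ is disconnected, add to it a shortest edge path between two different components. This keeps all components contractible. We end up with $d+1$ contractible subcomplexes, and Theorem~\ref{thm:main} applies.

For the lower bound, let a complex $K$ be covered by subcomplexes $K_1,\dots,K_N$ whose inclusions into $K$ are null-homotopic. Any cohomology class of positive degree lifts to each $H^*(K,K_i)$. A product of $N$ such classes therefore lifts to $H^*(K,K)=0$ and vanishes. The $d$-dimensional torus has a nonzero product of $d$ classes of degree one, so it requires $N\ge d+1$.
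\end{proof}

For a well-posed ILP, the orthant decomposition of \cite{RHG} covers $Z$ by $2^k$ compact sets. For fixed $x$, each piece is empty or contractible: it maps onto a convex set of multipliers by Lemma~\ref{lem:convex}, and the fibres are convex. We can now show that no other decomposition achieves this with fewer pieces.

\begin{corollary}\label{cor:optimal}
For every $k\ge1$ there is a well-posed ILP with $k$ equations that has the following two properties.
\begin{enumerate}[label=\textup{\alph*)},topsep=2pt]
\item Its optimal set is not homotopy equivalent, and hence not homeomorphic, to the optimal set of any tame ILP with fewer than $k$ uncertain equations, however many variables and other constraints that ILP has.
\item Let $Z=Z_1\cup\dots\cup Z_N$ with compact semialgebraic sets $Z_i$. If each set $\{(s,y):(s,x,y)\in Z_i\}$ is empty or contractible, then $N\ge2^k$.
\end{enumerate}
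\end{corollary}

\begin{proof}
Realize the torus of dimension $2^k-1$. Part a) is Corollary~\ref{cor:dimension}.

For b), let $\Sol_i$ be the projection of $Z_i$ to the $x$-space. By Lemma~\ref{lem:fibre}, the map $Z_i\to\Sol_i$ is a homotopy equivalence. Its composition with the inclusion $\Sol_i\subseteq\Sol$ factors through $Z$. The set $Z$ is contractible, since it projects onto $D$ with convex fibres. Hence the inclusion $\Sol_i\subseteq\Sol$ is null-homotopic. The sets $\Sol_i$ cover $\Sol$, so \ref{t:tri} and the cup product argument give $N\ge2^k$.
\end{proof}

The size of these programs is at least exponential in $k$. Part b) is thus a statement about decompositions, and not a lower bound on running time.

Finally, the step from one equation to two separates a decidable problem from an undecidable one.

\begin{corollary}\label{cor:undecidable}
Every finitely presented group is the fundamental group of the optimal set of a well-posed ILP with two equations. No algorithm decides whether the optimal set of a given such program with integer bounds is simply connected. For well-posed programs with at most one equation, this question is decidable.
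\end{corollary}

\begin{proof}
From a finite presentation one can compute a connected finite simplicial complex of dimension two with that fundamental group. Corollary~\ref{cor:dimension} turns it into a program with two equations. All steps are effective; in particular, an integer $C$ for Lemma~\ref{lem:penalty} can be found by quantifier elimination. By the Adian--Rabin theorem \cite{Rab}, no algorithm decides whether a finite presentation defines the trivial group.

With at most one equation, the fundamental group is free by Corollaries~\ref{cor:contractible} and~\ref{cor:suspension}. It is then trivial if and only if $H_1(\Sol)=0$. As $\Sol$ is compact, this can be read off a triangulation.
\end{proof}

\section{Conclusions}

We classified the homotopy types of optimal sets of well-posed interval linear programs, and more generally of tame ones. With $k$ uncertain equations, they are exactly the connected finite homotopy types of strong category at most $2^k$. Within this class, intervals in the inequalities, in the right-hand sides and in the objective cannot create a hole by themselves, while each uncertain equation doubles the attainable category. We leave open the finer classification up to homeomorphism, even for $k=0$.

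\end{document}
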